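# A SINGLE RECURSION FOR PROJECTING A VECTOR ON THE INTERSECTION OF A HYPERPLANE AND $R^n_+$ IN $O(n)$ TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We give a short, self-contained proof that the projection of a vector on the nonempty intersection of a hyperplane and $R^n_+$ can be computed deterministically with $O(n)$ arithmetic operations and comparisons. The standard proof needs two algorithms: a search among breakpoints, and a linear-time median algorithm which supplies its pivots. We treat the projection and the median as instances of one problem, so that one recursion and one induction suffice.*

Keywords: Projection, continuous quadratic knapsack, prune-and-search.

## 1. INTRODUCTION

Let $\overline{x},a\in R^n$ and $b\in R$, with $a\neq 0$, and suppose that $X=\{x\in R^n \mid a^Tx=b,\ x\ge 0\}$ is nonempty. The main result of Maculan, Minoux and Plateau [8] is that the point of $X$ nearest to $\overline{x}$ can be found in $O(n)$ time. Time means the worst-case number of arithmetic operations and comparisons on real numbers. We prove this result with a different algorithm. The components of $a$ may be positive, negative or zero, and ties in the data are allowed.

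Linear-time methods for problems of this kind go back to Brucker [2] and Calamai and Moré [3]; *see* also [9, 11]. They look for a zero of a monotone piecewise linear function by testing the median of the remaining breakpoints. Kiwiel simplified the method in [5], and showed in [6] that several published versions can cycle or give a wrong answer. The shortest treatment we know is that of Condat [4, Lemma 2], which concerns unit weights and a strictly monotone function. All these worst-case bounds rest on linear-time selection [1], a second algorithm with its own correctness proof and its own complexity analysis. The methods of [7, 10] avoid medians, but are quadratic in the worst case.

Our simplification is to let the piecewise linear function jump. A median is then the point where such a function changes sign, so the search can obtain its pivot by calling itself. The two algorithms become one, and so do their proofs. No selection theorem or optimality conditions are quoted, and no bracketing interval is maintained.

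The ingredients are classical. The reduction to one variable and the absorption of settled terms into an affine function are those of [2, 5, 8], and the groups of five, with their counting argument, are those of [1]. Inexact pivots are considered in [11], and the case of step functions is weighted selection [12]. What we contribute is the formulation which merges them into a single recursion; we have not found it in the literature.

Section 2 gives three elementary properties, section 3 gives the algorithm and its analysis, and section 4 compares the proof with the standard one.

## 2. DEFINITIONS AND RESULTS

### 2.1. Problem Formulation

Replacing $(a,b)$ by $(-a,-b)$ if necessary, we assume that some $a_j$ is positive. For $t\in R$ let

$$x_j(t)=\max\{\overline{x}_j+ta_j,\,0\},\qquad \varphi(t)=-b+\sum_{j=1}^n a_jx_j(t).$$

Each term $a_jx_j(t)$ is continuous and nondecreasing. For any nondecreasing function $F:R\to R$ we put

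$$r(F)=\sup\{t\in R\mid F(t)\le 0\}\in[-\infty,+\infty],$$

where $\sup\emptyset=-\infty$.

PROPERTY 1: *The number $t^*=r(\varphi)$ is finite, and $x(t^*)$ is the projection of $\overline{x}$ on $X$.*

*Proof:* Take $z\in X$. As $t\to-\infty$, $x_j(t)$ is eventually $0$ if $a_j>0$, and tends to $+\infty$ if $a_j<0$. So eventually $a_jx_j(t)\le a_jz_j$ for all $j$, which gives $\varphi(t)\le 0$. As $t\to+\infty$, $\varphi(t)\to+\infty$ because some $a_j$ is positive. Hence $t^*$ is finite, and $\varphi(t^*)=0$ by continuity. Thus $x(t^*)\in X$.

By its definition, $x(t^*)$ is the unique point of $R^n_+$ nearest to $\overline{x}+t^*a$, and therefore also the unique such point of $X$. For $x\in X$,

$$\|x-\overline{x}-t^*a\|^2-\|x-\overline{x}\|^2=\|t^*a\|^2-2t^*(b-a^T\overline{x})$$

does not depend on $x$. So the two distances have the same minimizer on $X$. □

### 2.2. Properties of Sums of Hinges

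A *hinge* is a nondecreasing function of the form

$$f(t)=\begin{cases} g(t)&\text{if } t<s,\\ h(t)&\text{if } t\ge s,\end{cases}$$

where the *left piece* $g$ and the *right piece* $h$ are affine. It may jump at its *breakpoint* $s$. Both pieces necessarily have nonnegative slope.

A *sum of size $N$* is a function $F=\ell+f_1+\dots+f_N$, where $\ell$ is affine and nondecreasing and the $f_j$ are hinges. It is stored as $\ell$ together with the unsorted list of the triples $(s_j,g_j,h_j)$.

The function $\varphi$ is a sum of size at most $n$, with $\ell=-b$. Indeed, the terms with $a_j=0$ vanish. Every other term is a hinge with breakpoint $-\overline{x}_j/a_j$ and pieces $0$ and $a_j\overline{x}_j+a_j^2t$, in this order if $a_j>0$ and in the opposite order if $a_j<0$.

Medians give a second example.

PROPERTY 2: *Given $m_1,\dots,m_k\in R$ with $k\ge1$, the function*

$$C(t)=-\frac k2+\bigl|\{i\mid m_i\le t\}\bigr| \tag{1}$$

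*is a sum of size $k$. Moreover $r(C)$ is one of the $m_i$, at least $k/2$ of the $m_i$ are $\le r(C)$, and at least $k/2$ of them are $\ge r(C)$.*

*Proof:* Each $m_i$ contributes the hinge $(m_i,0,1)$. We have $C(t)\le 0$ exactly when $t$ is less than the $(\lfloor k/2\rfloor+1)$-th smallest of the $m_i$, counted with multiplicity. So $r(C)$ is that element. □

Given a sum $F$ and $m\in R$, we define two further sums:

- $F_{\ge m}$ is obtained by replacing each hinge with $s_j\le m$ by its right piece;
- $F_{<m}$ is obtained by replacing each hinge with $s_j\ge m$ by its left piece.

In both cases these pieces are added to $\ell$, and the replaced hinges leave the list. By construction, $F_{\ge m}(t)=F(t)$ for $t\ge m$, and $F_{<m}(t)=F(t)$ for $t<m$.

PROPERTY 3: *For every sum $F$ and every $m\in R$,*

$$r(F)=\begin{cases} r(F_{\ge m})&\text{if } F(m)\le 0,\\ \min\{m,\ r(F_{<m})\}&\text{if } F(m)>0.\end{cases}$$

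*Proof:* If $F(m)\le0$, the suprema defining $r(F)$ and $r(F_{\ge m})$ may both be restricted to $t\ge m$, where the two functions agree. If $F(m)>0$, then

$$\{t\mid F(t)\le0\}=\{t\mid t<m\}\cap\{t\mid F_{<m}(t)\le 0\}.$$

Since $F_{<m}$ is nondecreasing, both sets on the right are closed downwards. One therefore contains the other, and the supremum of their intersection is the smaller of their suprema. □

## 3. THE LINEAR TIME ALGORITHM ROOT

A sum of size $0$ is a function $F(t)=p+qt$ with $q\ge0$, and

$$r(F)=\begin{cases}-p/q&\text{if } q>0,\\ +\infty&\text{if } q=0,\ p\le0,\\ -\infty&\text{if } q=0,\ p>0.\end{cases}\tag{2}$$

The following algorithm reduces any sum $F$, with breakpoints $s_1,\dots,s_N$, to this case.

ALGORITHM ROOT$(F)$

> *if* $N=0$ *then* return the value (2);
>
> *if* $N\le4$ *then* $m:=s_1$
>
> *else*
>
> > $k:=\lfloor N/5\rfloor$;
> >
> > *for* $i=1,\dots,k$ *do* $m_i:=$ the third smallest of $s_{5i-4},\dots,s_{5i}$;
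> >
> > $m:=\mathrm{ROOT}(C)$, with $C$ given by (1)
>
> *endif*;
>
> *if* $F(m)\le0$ *then* return $\mathrm{ROOT}(F_{\ge m})$
>
> *else* return $\min\{m,\ \mathrm{ROOT}(F_{<m})\}$

THEOREM 1: *For every sum $F$ of size $N$, algorithm ROOT returns $r(F)$ in $O(N+1)$ time.*

*Proof:* A call of size $0$ is correct by (2) and takes constant time, which we charge to its caller when it has one. With this charge, a call of size $N\ge1$ costs at most $cN$ outside its recursive calls, for an absolute constant $c$. We show by induction that it is correct and costs at most $20cN$ in all.

We first check that *the sizes of the recursive calls it makes add up to at most $19N/20$.*

If $N\le 4$, the hinge $f_1$ is removed, so the only recursive call has size at most $N-1\le 19N/20$.

If $N\ge5$, the first call has size $k<N$, so $m=r(C)$ by induction. By property 2, at least $k/2$ groups of five have $m_i\le m$, and each of them contains at least three breakpoints $\le m$. Thus at least $3k/2$ hinges have $s_j\le m$. In the same way, at least $3k/2$ hinges have $s_j\ge m$. Whichever branch is taken, the two calls have total size at most

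$$k+\Bigl(N-\frac{3k}{2}\Bigr)=N-\frac k2\le\frac{19N}{20},$$

since $k=\lfloor N/5\rfloor\ge N/10$.

The induction hypothesis therefore applies to every recursive call. The value returned is $r(F)$ by property 3, and the cost is at most $cN+20c\cdot 19N/20=20cN$. □

THEOREM 2: *For all $\overline{x},a\in R^n$ and $b\in R$ with $a\ne0$ and $X\neq\emptyset$, the projection of $\overline{x}$ on $X$ can be computed deterministically with $O(n)$ arithmetic operations and comparisons.*

*Proof:* Write $\varphi$ as a sum of size at most $n$, compute $t^*=\mathrm{ROOT}(\varphi)$, and return $x(t^*)$. The result follows from theorem 1 and property 1. □

*Remark:* The zero of $\varphi$ need not be unique. In the example of [8], where $a=(3,-1)^T$, $\overline{x}=(-6,-1)^T$ and $b\ge0$, the function $\varphi$ equals $-b$ on the whole interval $[-1,2]$. The algorithm tests $m=2$ and passes to $\varphi_{\ge2}(t)=9t-18-b$. This gives $t^*=2+b/9$ and the projection $(b/3,0)^T$, whether or not $b=0$.

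## 4. CONCLUSIONS

Written out in full, the standard proof establishes one prune-and-search algorithm for medians and then builds a second one on top of it. The proof above has only one. Theorem 1 uses the count which is already needed for the median alone, and property 3 serves both as the rank update of the selection algorithm and as the update of the breakpoint search. Beyond this, the projection requires only property 1. The gain is in the proof, and we make no claim about running times in practice.

## REFERENCES

1. M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan, Time Bounds for Selection. *Journal of Computer and System Sciences,* 7, 1973, pp. 448-461.
2. P. Brucker, An $O(n)$ Algorithm for Quadratic Knapsack Problems. *Operations Research Letters,* 3, 1984, pp. 163-166.
3. P. H. Calamai and J. J. Moré, Quasi-Newton Updates with Bounds. *SIAM Journal on Numerical Analysis,* 24, 1987, pp. 1434-1441.
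4. L. Condat, Linear-Time Projection onto the $\ell_{1,\infty}$ Norm Ball. arXiv:2612.41356, 2026.
5. K. C. Kiwiel, On Linear-Time Algorithms for the Continuous Quadratic Knapsack Problem. *Journal of Optimization Theory and Applications,* 134, 2007, pp. 549-554.
6. K. C. Kiwiel, Breakpoint Searching Algorithms for the Continuous Quadratic Knapsack Problem. *Mathematical Programming,* 112, 2008, pp. 473-491.
7. Y.-J. Liu, P. Xie and C. Yang, Dynamic-Threshold Algorithms for the Continuous Quadratic Knapsack Problem: Reset Mechanisms and Complexity. arXiv:2608.00740, 2026.
8. N. Maculan, M. Minoux and G. Plateau, A $O(n)$ Algorithm for Projecting a Vector on the Intersection of a Hyperplane and $R^n_+$. *RAIRO Recherche opérationnelle,* 31 (1), 1997, pp. 7-16.
9. N. Maculan and G. G. de Paula Jr., A Linear-Time Median-Finding Algorithm for Projecting a Vector on the Simplex of $R^n$. *Operations Research Letters,* 8, 1989, pp. 219-222.
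10. C. Michelot, A Finite Algorithm for Finding the Projection of a Point onto the Canonical Simplex of $R^n$. *Journal of Optimization Theory and Applications,* 50, 1986, pp. 195-200.
11. P. M. Pardalos and N. Kovoor, An Algorithm for a Singly Constrained Class of Quadratic Programs Subject to Upper and Lower Bounds. *Mathematical Programming,* 46, 1990, pp. 321-328.
12. A. Reiser, A Linear Selection Algorithm for Sets of Elements with Weights. *Information Processing Letters,* 7, 1978, pp. 159-162.
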